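# Optimality of Adaptive Opportunistic Routing: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bhorkar, Naghshvar, Javidi, and Rao state that their routing scheme d-AdaptOR maximizes the long-run expected average per packet reward in a network with unknown link statistics. This paper shows that the statement is false as printed, for two independent reasons, and gives a short proof of a corrected version. If the messages between nodes are unbiased, as the original argument takes them to be, the scheme is almost surely optimal for all the step sizes originally allowed. Optimality in expectation needs a further condition on the step sizes, and a sufficient one is given. The proof invokes no stochastic approximation theorem and no theory of Markov decision processes.**

***Index Terms*—Opportunistic routing, Q-learning, comparison principle.**

## I. Introduction

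Opportunistic routing lets a wireless node choose the next relay after seeing which neighbors heard its broadcast. Lott and Teneketzis [2] determined the optimal choice when the reception probabilities are known.

The authors of [1] proposed a scheme, d-AdaptOR, which learns this choice online. Denote it by $\phi^*$, and let $\rho_N$ be the average net reward of the packets terminated by time $N$. Their main result [1, Theorem 1] asserts that, if the step sizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then every admissible policy $\phi$ obeys

$$\lim_{N\to\infty}E^{\phi^*}[\rho_N]\ \ge\ \limsup_{N\to\infty}E^{\phi}[\rho_N].\tag{1}$$

Their argument checks the hypotheses of Tsitsiklis's stochastic approximation theorems [3] using a Perron–Frobenius norm, imports the solution of an auxiliary Markov decision problem, and then counts misrouted packets.

**The printed statement cannot be proved at full strength, because it is false.** In this paper we give counterexamples and prove a corrected statement from elementary martingale facts.

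- The messages of d-AdaptOR are biased. On a four-node network with $\alpha_k=1/k$, the scheme almost surely settles on the wrong route.
- Deferring each update until the chosen relay has transmitted removes the bias. With any unbiased rule, the scheme is almost surely optimal under the two original step-size conditions.
- Even then, (1) fails for some step sizes. We prove (1) for the deferred rule when $1/\alpha_{k+1}-1/\alpha_k$ is bounded above.

The deferred rule is a form of Q-learning [4], whose convergence for shortest path problems is established in [3], [5]. The elementary treatment in [6] needs discounting, and the contraction argument in [7] needs every policy to terminate. Neither property holds here. We instead compare the upper and lower limits of the iterates. This device is borrowed from Barles and Souganidis [8]; see [9] for a link between their setting and Q-learning.

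Several other ingredients are also known. Lemma 7 is a special case of the theory in [10], proved here directly. The exploration argument follows [11], boundedness by induction appears in [12], and the reward decomposition (6) goes back to Mandl [13]. Lemma 6 is standard, and Lemma 4 is modeled on Carleman's inequality [14]. We know of no earlier record of the two counterexamples.

Sections II and III describe the model and the algorithm. Section IV states the theorem and reduces it to four lemmas, which are proved in the Appendix. Section V gives the counterexamples, and Section VI concludes.

As for notation, $c_{\min}$ and $c_{\max}$ are the extreme transmission costs, $x^+=\max(x,0)$, and inequalities between functions are pointwise. We write a.s. for "almost surely" and i.o. for "infinitely often."

## II. System Model

Packets travel from a source $o$ to a destination $d$ in a finite set of nodes $\Theta$. Time is slotted, with finitely many transmissions per slot. We number the transmissions $t=1,2,\ldots$ chronologically, ordering those within a slot before their outcomes are known.

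In transmission $t$, node $i_t$ broadcasts packet $m_t$ at cost $c_{i_t}>0$, and a set $S_t\ni i_t$ receives it. A decision $a_t\in A(S_t)=S_t\cup\{f\}$ follows. Either node $a_t$ becomes the packet's next transmitter, or $a_t=f$ terminates the packet with reward $r(S_t)$. Here $r(S)=R>0$ if $d\in S$, and $r(S)=0$ otherwise.

If reception by $d$ ends a packet at once, as in [1, Sec. II], put $A(S)=\{f\}$ whenever $d\in S$. The proof of Theorem 1 is the same under both conventions.

A packet is *in flight* from its first transmission, made by $o$, until its termination. Packets are numbered in order of entry. They may overlap in time and may wait in queues at no cost. Let $t_N$, $K_N$, and $M_N$ count the transmissions made, packets entered, and packets terminated by the end of slot $N$. With $r_m$ the reward of packet $m$, set

$$\rho_N=\frac1{M_N}\sum_{m\text{ terminated by }N}\Big(r_m-\sum_{t:\,m_t=m}c_{i_t}\Big),\tag{2}$$

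and $\rho_N=0$ if $M_N=0$.

**Problem (P)** Without knowing the reception probabilities, route so as to maximize $\rho_N$, or its expectation, as $N\to\infty$.

## III. Distributed Algorithm

### A. Overview of d-AdaptOR

Node $i$ stores a score $\Lambda(i,S,a)$ for each *entry* $(i,S,a)$ with $a\in A(S)$. Let $\Lambda_t$ be the table just before transmission $t$. We add $R$ to all the scores and messages of [1], which changes no decision. All scores then start at $R$.

At the $k$th occurrence of the pair $(i,S)$, node $i$ *explores* with probability $1/(k+1)$, choosing uniformly from $A(S)$. Otherwise it acts *greedily* and chooses an action of largest score, breaking ties in a fixed order.

Each choice of an entry leads to one update of its score $q$. The $k$th update of that entry is

$$q\leftarrow(1-\alpha_k)q+\alpha_k y,\qquad y=\begin{cases}r(S),&a=f,\\ Z-c_a,&a\ne f,\end{cases}\tag{3}$$

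where $\alpha_k>0$ and $Z$ is a message from node $a$. We call $y$ the *target*. Updates with $a=f$ are made at once.

### B. Message rules

**Printed rule [1].** The update is made at once. The message is the value $\max_j\Lambda(a,S',j)$ that node $a$ stored on completing its *previous* transmission, where $S'$ was that transmission's reception set. If there was none, $Z=R$.

**Deferred rule.** The update waits until $a$ transmits *this* packet. If that is transmission $s$, the message is

$$Z_s=\max_j\Lambda_s(i_s,S_s,j).$$

### C. Computational issues

The deferred rule keeps the same tables and arithmetic. It requires one scalar to be returned per hop, over the link already used for the acknowledgment.

## IV. Optimality of d-AdaptOR

Let $\mathcal F_t$ be the history just before $S_t$ is revealed, including $i_t$ and $m_t$. A policy is *admissible* if it does not foresee future receptions. It may be centralized and know the network, so every policy admissible in [1] qualifies. The first two assumptions are those of [1].

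**Assumption 1.** *There is a kernel $P$ with $\Pr(S_t=S\mid\mathcal F_t)=P(S|i_t)$.*

**Assumption 2.** *Acknowledgments and the associated control messages are error-free.*

**Assumption 3.** *Under each policy considered, a.s., $K_N\to\infty$, $M_N/K_N\to1$, and no packet waits forever for its next transmission.*

Assumption 3 is implicit in [1]. There, packets arrive at a positive rate, each is transmitted in every slot of its life, and each node transmits at most once per slot. Hence at most $|\Theta|$ packets are in flight. With unbounded queues some such condition is needed, since a policy could keep unlucky packets out of (2) by never terminating them.

From now on we consider only nodes that can transmit under some policy, and only entries with $P(S|i)>0$. Define

$$V_t(i)=-c_i+\sum_SP(S|i)\max_j\Lambda_t(i,S,j).\tag{4}$$

Call a message rule *unbiased* if the following holds for each entry $(i,S,a)$ with $a\neq f$. Its $k$th message has the form $\max_j\Lambda_{s_k}(a,S_k',j)$, read from a current or earlier table, with $s_k\to\infty$. Its $k$th target equals

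$$V_{s_k}(a)+\xi_k,\quad\text{where }(\xi_k)\text{ is a martingale difference sequence.}\tag{5}$$

This is the property claimed for the printed rule in conditions (G2) and (G5) of [1, Appendix A].

The deferred rule has this property. Let $s_k$ be the transmission that triggers the $k$th update. Then $\{s_k=t\}\in\mathcal F_t$, so Assumption 1 gives $E[\xi_k\mid\mathcal F_{s_k}]=0$, and $\xi_k$ is $\mathcal F_{s_{k+1}}$-measurable.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Let $\phi^*$ be d-AdaptOR with an unbiased message rule. There is a constant $\rho^*$ with the following properties.*

*(a) Under $\phi^*$, $\rho_N\to\rho^*$ a.s.*

*(b) Under every admissible $\phi$, $\limsup\rho_N\le\rho^*$ a.s. and $\limsup E^\phi[\rho_N]\le\rho^*$.*

*(c) Suppose that $\phi^*$ uses the deferred rule, that at most a fixed number $W$ of packets are in flight, as in [1], and that $\sup_k(1/\alpha_{k+1}-1/\alpha_k)<\infty$. Then $E^{\phi^*}[\rho_N]\to\rho^*$, so (1) holds.*

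Part (c) covers $\alpha_k=Ck^{-\gamma}$ for all $C>0$ and $1/2<\gamma\le1$. We first identify the limit of the scores and then use it to account for the rewards.

### A. Convergence of $\Lambda_t$

For a real function $u$ on the nodes, put $u(S,f)=r(S)$ and $u(S,a)=u(a)$ for $a\ne f$. Define

$$u[S]=\max_{a\in A(S)}u(S,a),\qquad (Uu)(i)=-c_i+\sum_SP(S|i)\,u[S].$$

**Lemma 1.** *The map $U$ has a unique fixed point $v$. Under $\phi^*$, the scores are bounded by a deterministic constant, and $\Lambda_t(i,S,a)\to v(S,a)$ a.s. for every entry.*

The proof is in Appendix A.

### B. Proof of optimality

Under any admissible policy, define

$$D_t=v[S_t]-c_{i_t}-v(i_t),\qquad \Delta_t=v[S_t]-v(S_t,a_t)\ge0.$$

Both sequences are bounded, and $v=Uv$ says that $(D_t)$ is a martingale difference sequence. Since $D_t-\Delta_t=v(S_t,a_t)-v(i_t)-c_{i_t}$, the sum over the transmissions of a terminated packet $m$ telescopes:

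$$r_m-\sum_{t:\,m_t=m}c_{i_t}=v(o)+\sum_{t:\,m_t=m}(D_t-\Delta_t).\tag{6}$$

For a packet waiting at node $j$, the same identity holds for its transmissions so far, with $v(j)$ in place of $r_m$.

**Lemma 2.** *Under every admissible policy, $\limsup\rho_N\le v(o)$ a.s.*

**Lemma 3.** *Under $\phi^*$, $\liminf\rho_N\ge v(o)$ a.s.*

**Lemma 4.** *Under the hypotheses of part (c), $E^{\phi^*}[\sup_N|\rho_N|]<\infty$.*

These are proved in Appendices B, C, and D. Take $\rho^*=v(o)$. Lemmas 2 and 3 give (a). Lemma 2 and Fatou's lemma, applied to $R-\rho_N\ge0$, give (b). Part (a), Lemma 4, and dominated convergence give (c). This proves Theorem 1. ∎

## V. Counterexamples

In both examples $R=10$, reception by $d$ ends a packet, and each node with a nonempty queue transmits the packet at its head once per slot. All steps are at most $1$, so messages lie in $[0,10]$.

A node that transmits i.o. chooses $f$ i.o. through exploration, so no packet waits forever. We may therefore use Lemmas 5 and 6 of the Appendix, neither of which assumes unbiased messages.

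### A. The printed rule learns the wrong route

Take $\alpha_k=1/k$, so that an updated score is the mean of its targets. Let $c_o=3$, $c_1=1$, $c_2=2$, and

$$P(\{o,1,2\}|o)=P(\{2,d\}|2)=1,\qquad P(\{1,d\}|1)=\tfrac14,\qquad P(\{1\}|1)=\tfrac34.$$

One packet is generated every 101 slots. Always relaying through node 2 earns $5$ per packet. We show that the printed rule gives $\rho_N\to3$ a.s. Fatou's lemma then yields $\limsup E[\rho_N]\le3$, contradicting (1).

The cause is that node 1 retries until it succeeds, so the source nearly always hears the message left by a success.

*1) Node 1 learns to retry.* Let $q$ be the score of $(1,\{1\},1)$. At an update of $q$, let $\sigma$ indicate that the node's previous transmission succeeded. The message is $10$ if $\sigma=1$ and at least $q$ otherwise, so the target is at least

$$\tfrac34q+\tfrac32+(\sigma-\tfrac14)(10-q).$$

Successes between two failures affect neither the scores nor the exploration coin used at the second failure. Thus $\sigma$ has conditional mean $1/4$ given the earlier updates, and the last term is a bounded martingale difference. Fact 1 and Lemma 6 give $\liminf q\ge\frac34\liminf q+\frac32$, that is, $\liminf q\ge6$.

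Dropping has score $0$ after its first use, so eventually node 1 drops only when exploring. By Lemma 5 and the strong law, its first $k$ packets take $4k+o(k)$ transmissions, and $o(k)$ of them are dropped.

*2) The source overrates node 1.* Once tried, the source's actions $2$, $o$, and $f$ have scores $8$, at most $7$, and $0$. From then on it retransmits only when exploring. Two consecutive explorations occur only finitely often, since $\sum k^{-2}<\infty$. Hence handovers to node 1 are eventually at least 100 slots apart.

At such a handover, node 1's message is below $10$ only if its last transmission failed. Then it has either dropped its last packet or been busy in every slot since the previous handover. Among the first $k$ handovers, the first case occurs $o(k)$ times and the second at most $(4k+o(k))/100$ times. Therefore

$$\liminf_t\Lambda_t(o,\{o,1,2\},1)\ge0.96\cdot10-1=8.6>8.$$

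All but a vanishing fraction of the packets thus go through node 1. Its backlog is $o(N)$, so Assumption 3 holds, and $\rho_N\to10-3-4=3$.

If the source admits only one packet at a time, the second case never arises and the conclusion is the same. The true value of relay 1 is $6$, so [1, Lemma 1] also fails. The faulty step there is the zero-mean claim in (G2).

### B. The expectation needs a condition on the steps

This example applies to both message rules. Let $P(\{o,1\}|o)=P(\{1,d\}|1)=1$, $c_o=1$, and $c_1=3$. One packet is generated per slot, and node 1 acts first within a slot. At most two packets are in flight.

Put $n_1=1$ and $n_{l+1}=2N_l$, where $N_l\ge2n_l+4$ is chosen below. Let $\alpha_k=2^{-k}$ if $n_l<k\le N_l$ for some $l$, and $\alpha_k=1/k$ otherwise. Then $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

With a probability $p_l>0$ depending only on $n_l$, the source's first $n_l+2$ decisions are exploratory and equal $o,\ldots,o,f,1$. Its actions $o,1,f$ then have scores $9,7,0$. The last two scores never change again. The first has targets in $[6,9]$, so through slot $N_l$ it stays at least $9-3\sum_{k\ge2}2^{-k}>7$.

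Until then the greedy action is to retransmit. In slot $n$ the source therefore drops or forwards with probability $1/(3(n+1))$ each, independently across slots. The conditional probability that the only further departure is a drop in $(N_l/2,N_l]$ is at least

$$\prod_{n=1}^{N_l}\Big(1-\frac2{3(n+1)}\Big)\sum_{N_l/2<n\le N_l}\frac1{3(n+1)}\ \ge\ \kappa N_l^{-2/3},$$

for an absolute constant $\kappa>0$. On this event exactly three packets have terminated, at total cost at least $N_l/2$. Hence

$$E[\rho_{N_l}]\le10-\kappa p_lN_l^{1/3}/6.$$

Choose $N_l$ so that this is below $-l$. Then $\liminf E[\rho_N]=-\infty$, while always forwarding earns $6$. So (1) fails.

## VI. Conclusions

With unbiased messages, the optimality of d-AdaptOR follows from a scalar averaging lemma, a comparison principle, and a telescoping sum. Section V shows that (1) requires both a change to the printed rule and some restriction on the steps.

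We do not claim that the restriction in part (c) is the weakest possible. In particular, the steps $1/(k\log k)$ used in the simulations of [1] are covered by parts (a) and (b), but convergence of the expectation for them is not proved here.

## Appendix

We use two textbook facts [15].

**Fact 1.** *Let $(\xi_k)$ be martingale differences with $|\xi_k|\le b$. Then $\sum\alpha_k\xi_k$ converges a.s. for every deterministic square-summable $(\alpha_k)$. Moreover, for $\eta>0$,*
$$\Pr\big(|\xi_1+\dots+\xi_k|>\eta k\big)\le2e^{-\eta^2k/(2b^2)}.$$
*In particular, $\xi_1+\dots+\xi_k=o(k)$ a.s.*

**Fact 2 (conditional Borel–Cantelli lemma).** *For a filtration $(\mathcal G_t)$ and events $B_t\in\mathcal G_{t+1}$, a.s., $B_t$ occurs i.o. if and only if $\sum_t\Pr(B_t\mid\mathcal G_t)=\infty$.*

### A. Proof of Lemma 1

**Lemma 5 (exploration).** *Suppose that infinitely many packets enter and none waits forever. Under any message rule, every entry is a.s. chosen i.o. Also, for each $\eta>0$ there is an integrable $Y\ge0$ such that the number $X_t$ of explorations among the first $t$ decisions satisfies $X_t\le\eta t+Y$ for all $t$. The same bound holds for the decisions of any single node.*

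*Proof:* For each pair $(i,S)$, draw in advance the independent coins and uniform actions used at its successive occurrences. As $\sum1/(k+1)=\infty$, they prescribe each action i.o.

If node $i$ transmits i.o., each $S$ with $P(S|i)>0$ occurs i.o. by Fact 2. So every entry $(i,S,a)$ is chosen i.o., and if $a\ne f$, node $a$ transmits i.o. Induction from $o$ proves the first claim.

Let $x_k$ count the explorations among the first $k$ coins of one pair. Then
$$E[2^{x_k}]=\prod_{l=1}^k\Big(1+\frac1{l+1}\Big)=\frac{k+2}2.$$
Thus $x_k-\eta k\le\sum_{l\ge0}2^{x_l-\eta l}$, and the right side has finite mean. Sum over the pairs. ∎

**Lemma 6 (averaging).** *Let $q_k=(1-\alpha_k)q_{k-1}+\alpha_k(y_k+\xi_k)$, where $0<\alpha_k\to0$, $\sum\alpha_k=\infty$, $(y_k)$ is bounded, and $\sum\alpha_k\xi_k$ converges. Then*
$$\liminf y_k\le\liminf q_k\le\limsup q_k\le\limsup y_k.$$

*Proof:* Put $e_k=\sum_{l>k}\alpha_l\xi_l$ and $p_k=q_k+e_k$. Then $e_k\to0$ and
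$$p_k=(1-\alpha_k)p_{k-1}+\alpha_k(y_k+e_{k-1}).$$
If $z>\limsup y_k$, then eventually $(p_k-z)^+\le(1-\alpha_k)(p_{k-1}-z)^+$, so $(p_k-z)^+\to0$. This gives the upper bound. Change signs for the lower bound. ∎

**Lemma 7 (comparison).** *If $u\le Uu$ and $w\ge Uw$, then $u\le w$.*

*Proof:* Suppose that $\delta=\max(u-w)>0$. Among the nodes attaining $\delta$, choose $i$ with $u(i)$ largest. Every $S$ satisfies $u[S]-w[S]\le\delta$, while
$$\delta=u(i)-w(i)\le\sum_SP(S|i)\big(u[S]-w[S]\big).$$
So $u[S]-w[S]=\delta$ whenever $P(S|i)>0$.

For such $S$, let $a$ attain $u[S]$. Then $u(S,a)-w(S,a)\ge\delta>0$, so $a\ne f$ and node $a$ attains $\delta$. Hence $u[S]=u(a)\le u(i)$. This gives $u(i)\le(Uu)(i)\le u(i)-c_i$, a contradiction. ∎

*Proof of Lemma 1:* Call $b\ge R$ a *bound* if all scores so far lie in $[-b-c_{\max},b]$ and those of action $f$ lie in $[-b,b]$. Initially $R$ is a bound.

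A message is a maximum that includes a score of $f$, so it lies in $[-b,b]$. Each target therefore lies in the interval assigned to its entry, and an update with $\alpha_k\le1$ preserves the bound. Since $\alpha_k\to0$, the number of other updates is at most a constant, and each enlarges the bound by at most a constant factor. Thus the scores, and the errors $\xi_k$ in (5), are deterministically bounded.

Let $\overline V=\limsup V_t$ and $\underline V=\liminf V_t$. By Lemma 5, every entry is updated i.o. By (5), Fact 1, and Lemma 6, a.s.,
$$\underline V(S,a)\le\liminf_t\Lambda_t(i,S,a)\le\limsup_t\Lambda_t(i,S,a)\le\overline V(S,a).$$
This includes $a=f$, where the target is constant.

Substituting in (4) gives $\overline V\le U\overline V$ and $\underline V\ge U\underline V$. Lemma 7 forces $\overline V=\underline V$. The common limit is a fixed point of $U$, which is unique by Lemma 7 and hence deterministic. The display now gives the convergence of the scores. ∎

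### B. Proof of Lemma 2

Which packets have terminated depends on their luck, so we bound the noise uniformly over the possible sets of packets in flight.

Fix $\eta>0$. For a finite set $F$ of packets, let $\Sigma(F,k)$ be the sum of $D_t$ over the first $k$ indices with $m_t\notin F$. Since $m_t$ is $\mathcal F_t$-measurable, these terms are martingale differences. By Fact 1,
$$\Pr(\Sigma(F,k)>\eta k)\le2e^{-\kappa k},$$
where $\kappa>0$ does not depend on $F$ or $k$.

The set $\{1,\ldots,2k\}$ has at most $(2e/\delta)^{\delta k}$ subsets of size at most $\delta k$. Choose $\delta\in(0,1)$ to make this at most $e^{\kappa k/2}$. By the Borel–Cantelli lemma, a.s., $\Sigma(F,k)\le\eta k$ for all large $k$ and all such subsets $F$.

Now let $F$ be the set in flight after slot $N$, and let $k\ge M_N$ count the transmissions of the terminated packets. These are exactly the first $k$ transmissions with $m_t\notin F$. By Assumption 3, this pair $(F,k)$ is covered for all large $N$. Summing (6) and using $\Delta_t\ge0$ gives
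$$M_N\rho_N\le M_Nv(o)+\eta k.$$
By (2), $c_{\min}k\le M_N(R-\rho_N)$. Hence, eventually,
$$\rho_N\le\frac{c_{\min}v(o)+\eta R}{c_{\min}+\eta}.$$
Let $\eta\downarrow0$ along a sequence. ∎

### C. Proof of Lemma 3

There are finitely many entries, so by Lemma 1 every sufficiently late greedy decision has $\Delta_t=0$. Lemma 5 and Fact 1 then give $\sum_{s\le t}(D_s-\Delta_s)=o(t)$ a.s.

Let $G_N$ be the total reward minus the total cost up to slot $N$, including the cost of packets in flight. Sum (6) over all packets that have entered. Since $K_N-M_N=o(M_N)$,
$$G_N=M_Nv(o)+o(M_N)+o(t_N).$$
Also $G_N\le RM_N-c_{\min}t_N$, so $t_N=O(M_N)$. Therefore $\rho_N\ge G_N/M_N\to v(o)$. ∎

### D. Proof of Lemma 4

All implied constants in this proof are deterministic. Choose $\beta\ge0$ with $1/\alpha_{k+1}-1/\alpha_k\le\beta$ for all $k$. Put $\theta=(\beta+1)/c_{\min}$ and $h(x)=e^{\theta x}$.

Let the $k$th update of an entry move its score from $q$ to $q'=q+\alpha_k(y-q)$. Scores and targets are bounded. Taylor's formula and the inequality $x\le e^x-1$ give

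$$\begin{aligned}\frac{h(q')}{\alpha_{k+1}}-\frac{h(q)}{\alpha_k}&\le h(q)\big(\beta+\theta(y-q)\big)+O(\alpha_k)\\&\le e^\beta h(y)-h(q)+O(\alpha_k).\end{aligned}$$

Sum over all updates made through transmission $t=t_N\ge1$. For each entry, the left side telescopes to at least $-h(R)/\alpha_1$. By Cauchy–Schwarz, $\sum_{k\le t}\alpha_k=O(\sqrt t)$. Thus

$$\sum_{\text{updates}}h(q)\le e^\beta\sum_{\text{updates}}h(y)+O(\sqrt t).\tag{7}$$

We compare both sides with $H=\sum_{s\le t}h(Z_s)$.

*Right side.* Exactly $M_N$ targets come from terminations. The others equal $Z_s-c_{i_s}$ for distinct $s\le t$. By the choice of $\theta$, the right side of (7) is at most $H/e+O(M_N+\sqrt t)$.

*Left side.* All but at most $W$ decisions have received their update. If decision $s$ was greedy, its entry had score $Z_s$ when chosen. Before the corresponding update, that score can move only through other updates. Each update has size $O(\alpha_k)$ and affects at most $W$ waiting decisions, so these movements total $O(\sqrt t)$. The left side of (7) is therefore at least $H-O(X_t+\sqrt t)$.

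It follows that $H=O(M_N+X_t+\sqrt t)$. The terms of $H$ are bounded away from zero, so $t=O(M_N+X_t+\sqrt t)$ as well.

Apply $X_t\le\eta t+Y$ from Lemma 5 and $\sqrt t\le\eta t+1/\eta$, with $\eta$ small. This gives $t_N\le C(M_N+1+Y)$ for a constant $C$. Whenever $M_N\ge1$,
$$|\rho_N|\le R+c_{\max}t_N/M_N\le R+Cc_{\max}(2+Y).$$
The right side is integrable and does not depend on $N$. ∎
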